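\documentclass[10pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\FC}{\mathsf{FC}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Elementary Proofs for Multidimensional Mean-Payoff Objectives\\
in Finite-State Games and Pushdown Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multidimensional mean-payoff objective asks for an infinite path whose
average weight has a non-negative limit inferior in each of $k$ dimensions.
Chatterjee and Velner obtained two algorithmic theorems on these objectives by
hyperplane separation. We give simpler proofs of both.
(1)~Their main theorem solves finite-state games in pseudo-polynomial time for
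fixed $k$. We prove it from first principles, using backward induction, the
pigeonhole principle, and the expansion of a square. For $n$ vertices, $m$
edges, and integer weights of absolute value at most $W$, the algorithm takes
$O(n^2\, m\, k^{k+1} (knW)^{k^2})$ arithmetic operations, which is below the
original bound.
(2)~Their second theorem solves pushdown graphs (the one-player case) in
polynomial time, for any dimension and binary weights. We prove it by counting
rule applications in a context-free grammar, which leads to explicit linear
programs of polynomial size.
\end{abstract}

\section{Introduction}

In this work we simplify the proofs of the two theorems that Chatterjee and
Velner~\cite{CV} established with their hyperplane separation technique. We
recall the problems, review the known proofs, and then explain what changes in
ours.

\Head{Mean-payoff games and their extensions.}
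In a mean-payoff game two players push a token forever through a weighted
directed graph, and player~1 wants the long-run average weight to be
non-negative. When the weights are vectors, say with one coordinate for each
resource of a system, she must achieve this in all coordinates at once. When
the system is recursive, the finite graph is replaced by the configuration
graph of a pushdown system. For finite graphs we write $n$ for the number of
vertices and $m$ for the number of edges. Throughout, $k$ is the dimension and
$W\ge 1$ bounds the absolute values of the integer weights.

\Head{Previous results and their proofs.}
\begin{enumerate}
\item \emph{(Finite-state games).}
With unrestricted dimension the problem is coNP-complete~\cite{VCDHRR}. The
main theorem of Chatterjee and Velner~\cite[Theorem~1]{CV} computes the winning
set of player~1 in time
\begin{equation}\label{eq:old}
O\big(n^2\, m\, k\, W\,(knW)^{k^2+2k+1}\big).
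\end{equation}
Its proof passes to the one-dimensional games with weights $\lambda\cdot w$,
where $\lambda$ ranges over real vectors. It imports memoryless
determinacy~\cite{EM}, a bound on integer solutions of linear
inequalities~\cite{Papa}, and an algorithm for one-dimensional
games~\cite{BCDGR}. It also transforms the graph by adding dummy vertices and
negative self-loops, transfers winning regions between the two graphs, and
removes attractors.

\item \emph{(Pushdown graphs).}
The existence of a path that meets the objective is decidable in polynomial
time~\cite[Theorem~3]{CV}. The proof analyzes cones of pumpable pairs of paths
and dualizes by Gordan's lemma. It then runs the ellipsoid method on
exponentially many constraints, with a separation oracle built from the
one-dimensional algorithm of~\cite{CV12}.

\item \emph{(Later work).}
Jurdzi\'nski, Lazi\'c and Schmitz~\cite{JLS} review the finite-state proof and
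extend the technique to energy games, using first-cycle games; see
also~\cite{CJLS}. Those results concern the finite-memory version of the
mean-payoff problem, which has a different winning set. Brenguier and
Raskin~\cite{BR} study the set of all achievable thresholds. The recent
polynomial-time algorithms for one-dimensional games (see~\cite{Comin} and its
references) can take the place of~\cite{BCDGR}, but they leave the rest of the
argument as it was. To our knowledge, the proofs in~\cite{CV} have remained the
simplest for both theorems.
\end{enumerate}

\Head{Our contributions.}
We prove both theorems in full, without using any lemma of~\cite{CV}. The
results of that paper on modular strategies and on hardness are not considered
here.
\begin{enumerate}
\item \emph{(Finite-state games).}
We compute the winning sets with $O(n^2\, m\, k^{k+1}(knW)^{k^2})$ arithmetic
operations (Section~\ref{sec:games}: Theorem~\ref{thm:games}). The proof
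imports no theorem. It needs no memoryless determinacy, linear programming,
graph transformation or attractors. The algorithm repeats one rule: delete a
vertex at which player~1 loses a certain game of at most $n$ moves.

From~\cite{CV} we keep the weighted sums, and the idea of counteracting the
accumulated weight in phases of growing length, which is a form of Blackwell
approachability~\cite{Blackwell}. Three changes make the other machinery
unnecessary.
(a)~A single first-cycle game supplies the strategies of both players and
justifies the test that the algorithm performs. Such games go back to
Ehrenfeucht and Mycielski~\cite{EM}, and the test is the finite-horizon value
iteration of Zwick and Paterson~\cite{ZP}.
(b)~A pigeonhole descent, which does not involve the graph, makes $\lambda$
small. The descent subtracts Dirichlet approximations, in the spirit of Frank
and Tardos~\cite{FT}.
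(c)~Player~1 tracks only her deficit, truncated at zero like the queue lengths
in max-weight scheduling~\cite{TE}. Thus only non-negative integer vectors
$\lambda$ ever arise.

\item \emph{(Pushdown graphs).}
We reduce the problem to one explicit linear program for each pair of a stack
symbol and a state (Section~\ref{sec:pushdown}: Theorem~\ref{thm:pushdown}).
The only imported results are the textbook conversion of pushdown automata to
grammars and polynomial-time linear programming.

Michaliszyn and Otop~\cite{MO} used grammars for the one-dimensional problem.
Our linear program is a homogeneous form of the known balance equations for
rule counts~\cite{Esparza,VSS}, and is analogous to the circulation programs
for finite graphs~\cite{KS}. Such equations usually come with a connectivity
condition. We need none, because our languages are closed under concatenation
and a fixed overhead does not affect limit averages.
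\end{enumerate}

\section{Finite-State Multidimensional Mean-Payoff Games}\label{sec:games}

In this section we prove the main theorem. We first fix the terminology.

\Head{Game graphs, plays and strategies.}
A \emph{game graph} is a finite directed graph $(V,E)$ without dead ends,
together with a partition $(V_1,V_2)$ of $V$ and weights
$w:E\to\{-W,\dots,W\}^k$. A token starts at some vertex. Whenever it is in
$V_p$, player~$p$ moves it along an edge. The resulting infinite path is a
\emph{play}. A \emph{strategy} selects a player's next move as a function of
the path so far. A finite path $\rho$ has $|\rho|$ edges and total weight
$w(\rho)$.

\Head{Objectives and winning.}
Inequalities and maxima of vectors are taken coordinatewise. Player~1 wins a
play if its prefixes $\rho_t$ of length $t$ satisfy
\begin{equation}\label{eq:obj}
\liminf_{t\to\infty}\; w(\rho_t)/t\;\ge\;0
\quad\text{in every coordinate;}
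\end{equation}
otherwise player~2 wins it. Dropping a finite prefix does not change the
winner. A player \emph{wins from $v$} if one of that player's strategies wins
all plays from $v$ that are consistent with it. These vertices $v$ form the
player's \emph{winning set}.

\Head{Notations.}
We write $\Nat=\{0,1,2,\dots\}$, $\norm{\cdot}$ for the maximum norm, and
$\norm{\cdot}_2$ for the Euclidean norm. Let
\[
N=knW,\qquad M=kN^{k-1},\qquad \Lambda=\{0,\dots,M\}^k .
\]
Call $c\in\Z^k$ \emph{short} if $\norm{c}\le nW$. A path with at most $n$ edges
has short weight, and $|\lambda\cdot c|\le N\norm{\lambda}$ whenever $c$ is
short.

\subsection{Vertex deletion algorithm}

The algorithm shrinks a set $U$ of candidates for the winning set of player~1.
It tests them with the following game.

\Head{First-cycle games.}
Let $v\in U\subseteq V$ and $\lambda\in\Nat^k$. The game $\FC(U,v,\lambda)$
starts at $v$ and stops as soon as the token leaves $U$ or revisits a vertex.
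If the token leaves $U$, player~2 wins. Otherwise it has closed a simple cycle
$C$; then player~1 wins if $\lambda\cdot w(C)\ge 0$, and player~2 wins if
$\lambda\cdot w(C)\le -1$. The game lasts at most $n$ moves, so by backward
induction one of the players has a winning strategy.

\Head{Example.}
Suppose player~1 chooses at $v$ between two absorbing vertices, whose
self-loops weigh $(1,-1)$ and $(-1,1)$. She wins $\FC(V,v,\lambda)$ for every
$\lambda$, although she loses every infinite play. However, the absorbing
vertices fail the tests $\lambda=(0,1)$ and $\lambda=(1,0)$, respectively. Once
they are deleted from $U$, the vertex $v$ fails as well.

\smallskip
We need three lemmas. The first turns a win in the finite game into a guarantee
on long paths.

\begin{lem}\label{lem:cycle}
Let $v\in U\subseteq V$ and $\lambda\in\Nat^k$.
\begin{enumerate}
\item If player~1 wins $\FC(U,v,\lambda)$, then she has a strategy from $v$
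under which every prefix $\rho$ stays in $U$ and satisfies
$\lambda\cdot w(\rho)\ge -N\norm{\lambda}$.
\item If player~2 wins $\FC(U,v,\lambda)$, then he has a strategy from $v$
under which every prefix $\rho$ that stays in $U$ satisfies
$\lambda\cdot w(\rho)\le N\norm{\lambda}-\lfloor |\rho|/n\rfloor$.
\end{enumerate}
\end{lem}

\begin{proof}
The winner keeps a record of the play, erases each cycle from the record as
soon as it closes, and moves as the winning strategy for $\FC(U,v,\lambda)$
prescribes on the record. An erasure leaves an initial segment of the record.
So, until the token leaves $U$, the record is an unfinished play of
$\FC(U,v,\lambda)$ consistent with that strategy. In case~1 the token therefore
never leaves $U$, and every erased cycle has $\lambda\cdot w(C)\ge0$. In case~2
every cycle erased before the token leaves $U$ has $\lambda\cdot w(C)\le-1$.

A prefix $\rho$ that stays in $U$ splits into the record, with fewer than $n$
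edges, and the erased cycles, with at most $n$ edges each. Hence there are at
least $\lfloor|\rho|/n\rfloor$ erased cycles, and the record contributes at
most $N\norm{\lambda}$ in absolute value to $\lambda\cdot w(\rho)$.
\end{proof}

The second lemma shows that the vectors in $\Lambda$ suffice as tests.

\begin{lem}\label{lem:round}
For every $\lambda\in\Nat^k$ there is $\mu\in\Lambda$ such that every short $c$
with $\lambda\cdot c<0$ has $\mu\cdot c<0$.
\end{lem}

\begin{proof}
We use induction on $L=\norm{\lambda}$. If $L\le M$, take $\mu=\lambda$. Let
$L>M$, and say $\lambda_1=L$. Cut $[0,1)^{k-1}$ into $N^{k-1}$ half-open cubes
of side $1/N$. For two values of $j\in\{0,\dots,N^{k-1}\}$, the fractional
parts of $(j/L)(\lambda_2,\dots,\lambda_k)$ lie in the same cube. The
difference $q$ of these values satisfies $1\le q\le N^{k-1}<L/k$, and
\[
(q/L)\,\lambda=p+\delta\qquad\text{with}\quad
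p\in\Z^k,\quad \delta_1=0,\quad \norm{\delta}<1/N .
\]
Put $\lambda'=\lambda-p=(1-q/L)\lambda+\delta$. Its entries are integers
strictly between $-1$ and $L-q+1$, so $\lambda'\in\Nat^k$ and
$\norm{\lambda'}<L$. If $c$ is short and $\lambda\cdot c<0$, then
$\lambda\cdot c\le-1$, and
\[
\lambda'\cdot c\;\le\;-\Big(1-\frac qL\Big)+\frac{(k-1)\,nW}{N}
\;=\;\frac qL-\frac1k\;<\;0 .
\]
Thus the vector $\mu$ that induction provides for $\lambda'$ also serves for
$\lambda$.
\end{proof}

The third lemma shows that a set which passes all tests is winning.

\begin{lem}\label{lem:win}
If player~1 wins $\FC(U,v,\mu)$ for all $v\in U$ and $\mu\in\Lambda$, then she
wins the mean-payoff game from every vertex of $U$.
\end{lem}

\begin{proof}
She wins $\FC(U,v,\lambda)$ for all $v\in U$ and all $\lambda\in\Nat^k$.
Indeed, for the $\mu$ given by Lemma~\ref{lem:round}, every simple cycle with
$\mu\cdot w(C)\ge0$ has $\lambda\cdot w(C)\ge0$.

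She plays in phases $i=1,2,\dots$, where phase $i$ has $i$ moves. Let $y_i$ be
the weight of phase $i$, and define the \emph{deficits} $d_i\in\Nat^k$ by
\[
d_0=0,\qquad d_i=\max(0,\;d_{i-1}-y_i).
\]
In phase $i$ she starts the strategy of Lemma~\ref{lem:cycle}(1) afresh from
the current vertex, with $\lambda=d_{i-1}$. The token stays in $U$, and
$d_{i-1}\cdot y_i\ge -N\norm{d_{i-1}}$. Since $\norm{y_j}\le Wj$ for all $j$,
we have $\norm{d_{i-1}}\le Wi^2/2$. Therefore
\[
\norm{d_i}_2^2\;\le\;\norm{d_{i-1}-y_i}_2^2
\;=\;\norm{d_{i-1}}_2^2-2\,d_{i-1}\cdot y_i+\norm{y_i}_2^2
\;\le\;\norm{d_{i-1}}_2^2+(NW+kW^2)\,i^2 ,
\]
and summing gives $\norm{d_i}_2=O(i^{3/2})$ as $i\to\infty$. Also
$y_j\ge d_{j-1}-d_j$, so $y_1+\dots+y_i\ge-d_i$. A prefix that ends in phase
$i+1$ thus has weight at least $-\norm{d_i}-W(i+1)=-O(i^{3/2})$ in every
coordinate. Its length is at least $i^2/2$, so \eqref{eq:obj} holds.
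\end{proof}

\Head{Algorithm.}
Start with $U=V$. While there are $v\in U$ and $\mu\in\Lambda$ such that
player~2 wins $\FC(U,v,\mu)$, delete one such $v$ from $U$. Output $U$.

\Head{Correctness.}
Player~1 wins from the final set $U$ by Lemma~\ref{lem:win}. We show by
induction on the deletions that player~2 wins from every deleted vertex. Let
$v$ be deleted from the current set $U$ because of $\mu$, and let player~2
follow Lemma~\ref{lem:cycle}(2). If the token leaves $U$, it reaches a vertex
deleted earlier, and he switches to his winning strategy from there. If it
stays in $U$ forever, then $\limsup_t \mu\cdot w(\rho_t)/t\le-1/n$. As
$\mu\ge0$, this rules out~\eqref{eq:obj}.

\Head{Complexity.}
Fix $U$ and $\mu\in\Lambda$. Let $a_t(u)$ be the value of the $t$-move game
from $u$ in which player~1 receives $\mu\cdot w(\rho)$ if the path $\rho$ stays
in $U$, and $-\infty$ otherwise. Thus $a_t(u)=-\infty$ for $u\notin U$, while
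for $u\in U$
\[
a_0(u)=0,\qquad
a_{t+1}(u)=\operatorname*{opt}_{(u,u')\in E}\big(\mu\cdot w(u,u')+a_t(u')\big),
\]
where opt is max on $V_1$ and min on $V_2$. Let $T=n(2NM+1)$. By
Lemma~\ref{lem:cycle}, $a_T(v)\ge-NM$ if player~1 wins $\FC(U,v,\mu)$, and
$a_T(v)\le NM-(2NM+1)<-NM$ if player~2 wins it. So $O(mT)$ operations decide
these games for all $v\in U$ at once. This includes the $O(km)$ operations that
compute the weights $\mu\cdot w$.

The algorithm scans $\Lambda$ at most $n+1$ times, and
$|\Lambda|=(M+1)^k\le 3M^k$ because $M\ge k$. The total is
$O(n\,M^k\,m\,T)=O(n^2\,m\,N\,M^{k+1})$ operations, on integers of
$O(k\log(2N))$ bits. Substituting $M=kN^{k-1}$ gives the theorem.

\begin{thm}\label{thm:games}
Consider a $k$-dimensional mean-payoff game with objective~\eqref{eq:obj}, $n$
vertices, $m$ edges, and integer weights of absolute value at most $W$, where
$W\ge1$. The winning sets of the two players partition $V$, and they can be
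computed with $O\big(n^2\,m\,k^{k+1}(knW)^{k^2}\big)$ arithmetic operations.
\end{thm}

Since $k^{k+1}\le(knW)^{k+1}$, this implies the bound~\eqref{eq:old}, which
also charges unit cost for arithmetic.

\section{Pushdown Graphs with Multidimensional Weights}\label{sec:pushdown}

In this section we turn to pushdown graphs. There is only one player, the
dimension is part of the input, and the weights are written in binary.

\Head{Overview of the solution.}
After a finite prefix, every infinite path is a concatenation of words from one
of polynomially many context-free languages. The weight of such a word depends
only on how often each grammar rule is used to derive it. We therefore look for
suitable rule frequencies, and these are described by linear constraints.

\Head{Pushdown graphs.}
A \emph{pushdown graph} is given by a finite set $Q$ of states, a finite stack
alphabet $\Gamma$, a finite set $E$ of edges, and weights $w:E\to\Z^k$. A
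\emph{configuration} consists of a non-empty stack and a state. Its
\emph{head} is the pair $(\gamma,q)$ of its top symbol and its state. An edge
is enabled by one specified head. It sets a new state, and it pushes one
symbol, pops one symbol, or leaves the stack alone. The initial configuration
is $(\bot,q_0)$, and the bottom symbol $\bot$ is never pushed or popped.

We identify paths with words over $E$. A head is \emph{reachable} if it is the
head of a configuration reachable from $(\bot,q_0)$. An infinite path from
$(\bot,q_0)$ is \emph{good} if it satisfies~\eqref{eq:obj}.

\Head{Two standard facts.}
\begin{itemize}
\item[(F1)] Emptiness of the language of a pushdown automaton is decidable in
polynomial time. If the language contains a non-empty word, one can compute in
polynomial time a context-free grammar for its non-empty words with two
properties. Every rule has the form $X\to YZ$ or $X\to e$, with $X,Y,Z$
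nonterminals and $e$ a letter. Every nonterminal occurs in some derivation of a
terminal word from the start symbol~$S$. See~\cite[Chapters~6 and~7]{HMU}.
\item[(F2)] Feasibility of a system of linear inequalities with rational
coefficients is decidable in polynomial time, and a feasible system has a
rational solution. See~\cite{Schrijver}.
\end{itemize}

\Head{Non-decreasing cycles.}
For a head $h$, let $L_h$ be the set of non-empty paths that lead from a
configuration with head $h$ to a configuration with head $h$ and never take the
stack below its initial height. These are the non-decreasing cycles
of~\cite{CV}. Such a path never inspects the symbols under the initial top
symbol, so it can be executed from every configuration with head $h$. In
particular, \emph{$L_h$ is closed under concatenation}.

A pushdown automaton of polynomial size accepts $L_h$. It reads edges and
simulates them, starting from a marked copy of the top symbol of $h$, which it
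refuses to pop. The same simulation, started at $(\bot,q_0)$, recognizes the
paths that reach head $h$. By (F1) we can thus list in polynomial time the
reachable heads with $L_h\neq\emptyset$, and compute a grammar for each of
these languages.

\Head{The linear program.}
Fix such a grammar, and let $\mathbf{1}_X$ be the unit vector of the
nonterminal $X$. For a rule $r$, let $\Delta_r$ be its effect on the numbers of
nonterminals, and let $w_r$ be the weight that it produces:
\[
(\Delta_r,w_r)=
\begin{cases}
(\mathbf{1}_Y+\mathbf{1}_Z-\mathbf{1}_X,\;0)&\text{if $r$ is }X\to YZ,\\
(-\mathbf{1}_X,\;w(e))&\text{if $r$ is }X\to e.
\end{cases}
\]
The program has one variable $x_r$ for each rule:
\begin{equation}\tag{$\mathrm{LP}_h$}\label{eq:lp}
x\ge0,\qquad \sum_r x_r=1,\qquad \sum_r x_r\Delta_r=0,\qquad
\sum_r x_r w_r\ge0 .
\end{equation}

\begin{prop}\label{prop:lp}
A good path exists if and only if \eqref{eq:lp} is feasible for some reachable
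head $h$ with $L_h\ne\emptyset$.
\end{prop}

\begin{proof}
\emph{From a path to a solution.}
Every suffix of a good path has a position of least stack height. Hence there
are infinitely many positions whose stack height is never undercut later, and
infinitely many of them have the same head $h$. The segments from the first of
these to the later ones are words $u_1,u_2,\ldots\in L_h$ with
$|u_j|\to\infty$ and $\liminf_j w(u_j)/|u_j|\ge0$ in every coordinate.

A derivation of $u_j$ has $2|u_j|-1$ steps. Let $x^j_r$ be the fraction of them
that use rule $r$. The derivation starts with $S$ and ends with no
nonterminal, so
\[
\sum_r x^j_r\Delta_r=\frac{-\mathbf{1}_S}{2|u_j|-1},\qquad
\sum_r x^j_r w_r=\frac{w(u_j)}{2|u_j|-1}.
\]
The vectors $x^j$ lie in a compact simplex, and any accumulation point
solves~\eqref{eq:lp}.

\smallskip
\emph{From a solution to a path.}
Scale a rational solution to a vector $x$ of non-negative integers, with sum
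$K\ge1$. For each nonterminal $X$ choose a string that is derivable from $S$
and contains $X$. Let $\varphi$ be a concatenation of $K$ copies of each of
these strings. Then $\varphi$ contains every nonterminal at least $K$ times.
Every terminal word derived from $\varphi$ lies in $L_h$, by closure under
concatenation.

A \emph{round} applies each rule $r$ exactly $x_r$ times, in any order. A round
can be carried out on $\varphi$, because it has $K$ steps and each step
consumes only one nonterminal. As $\sum_r x_r\Delta_r=0$, it restores the
number of occurrences of each nonterminal, so it can be repeated indefinitely.
For the same reason, exactly half of its steps produce a letter.

Perform $j$ rounds, and then replace every occurrence of each nonterminal $X$
by a fixed terminal word derivable from $X$. The resulting words $u_j\in L_h$
satisfy
\[
|u_j|=|u_0|+jK/2,\qquad w(u_j)=w(u_0)+j\sum_r x_rw_r\;\ge\;w(u_0).
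\]
Now follow a path from $(\bot,q_0)$ to head $h$, and continue with
$u_1u_2u_3\cdots$. A prefix that ends inside $u_{j+1}$ has length
$\Omega(j^2)$ and weight at least $-O(j)$ in every coordinate. So this path is
good.
\end{proof}

There are at most $|\Gamma|\cdot|Q|$ programs \eqref{eq:lp}, and each is
written down in polynomial time. Proposition~\ref{prop:lp} and (F2) now give
the second theorem.

\begin{thm}\label{thm:pushdown}
For a one-player pushdown graph with weights in $\Z^k$, where $k$ is part of
the input and the weights are in binary, the existence of an infinite path from
the initial configuration that satisfies~\eqref{eq:obj} is decidable in
polynomial time.
\end{thm}

\Head{Concluding remarks.}
For finite-state games, small integer vectors and a game of at most $n$ moves
account for both the winning strategies and the algorithm. The exponent of the
running time is still quadratic in $k$, because the algorithm enumerates
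$\Lambda$. For pushdown graphs there is no need to search for a separating
hyperplane, since the rule frequencies of a good path can be found directly.

\end{document}
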